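# Approximating the Robustness-Performance Frontier Is No Harder Than Its Worst-Case Endpoint in Rectangular Polytopic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a Markov decision process are uncertain, the policies that best trade nominal performance against worst-case performance depend on the history. Xu and Mannor, who observed this, suggested that the tradeoff is intractable. We show that approximating the whole tradeoff curve is polynomial-time equivalent to approximating the classical worst-case problem. We assume that the uncertainty sets are polytopes, independent across states, and that Nature may choose new parameters at every visit. Given one ε-accurate worst-case solution of a discounted problem, we compute policies that cover the Pareto frontier within additive error O(ε) in both normalized returns. The running time is polynomial in 1/ε and the input length, so the effective horizon enters only through its logarithm. The proof rests on a linear program over quadratic splines whose number of variables and error do not depend on the discount factor. We give similar reductions for finite horizons written in binary and, with known rewards and independence across state-action pairs, for multichain average reward.

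## 1 Introduction

The parameters of a Markov decision process (MDP) are usually estimates. Robust dynamic programming protects against their errors by maximizing the worst-case return over an uncertainty set ([1, 2, 3]). It gives no weight to the nominal model, even when that model is probably accurate. Xu and Mannor [4] therefore proposed to compute the whole Robustness-Performance (RP) frontier, that is, the Pareto frontier of nominal and worst-case return. They did so for uncertain rewards, under the finite horizon, discounted and unichain average criteria. For uncertain transitions they exhibited a non-Markovian optimal policy and concluded that the problem may be intractable.

Later work has treated restricted forms of this tradeoff. Scheftelowitsch et al. [5] search for pure Pareto optimal policies in interval models. Abate et al. [6] break ties among worst-case optimal policies. Bruyère et al. [7] combine an expectation with a guarantee that must hold on every path.

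The general tool for history dependence is to add a promised value to the state ([8]), or to iterate on Pareto sets ([9]). With rounding, this gives approximation schemes that are polynomial in the horizon, as in [10] for constrained MDPs. But the horizon 1/(1−γ) can be exponential in the length of the discount factor γ, and for average reward it is infinite. Error bounds for approximate linear programming ([11, 12]) carry the same factor 1/(1−γ).

In this paper we remove that dependence, except for what is inherent in the worst-case problem. For polytopic uncertainty sets that are independent across states, with parameters chosen anew at each visit, we prove the following.

- For discounted reward, one ε-accurate worst-case solution yields the entire frontier within O(ε), with policies, in time polynomial in the input length and 1/ε (Theorem 2).
- For a finite horizon written in binary, O(ε⁻²) worst-case solutions suffice (Theorem 3).
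- For average reward, one worst-case solution suffices, with no assumption on the chain structure. Here the rewards must be known and the uncertainty independent across state-action pairs (Theorem 4).

Errors are additive, in both coordinates, on returns normalized to [0,1]. The worst-case problem is an endpoint of the frontier, so it cannot be avoided. It contains turn-based stochastic games ([13]), for which a quasipolynomial algorithm was recently announced ([14]). We know of no earlier polynomial reduction of the tradeoff to it.

Our method shifts a value function in the promise variable and averages the shifts, an idea taken from Krylov's analysis of Bellman equations [15]. We then represent the average by a quadratic spline. The new point is that the error of this step is controlled by the drift and the *squared* increment of the promise. Under the nominal model these have bounded sums, however long the process runs. Ziliotto [16] obtains horizon-uniform approximations of absorbing games in a related way, by bounding the total variation of a belief martingale.

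Section 2 develops the linear program. Section 3 applies it to discounted and finite horizon problems, and Section 4 to average reward. Section 5 gives an example, and Section 6 concludes.

## 2 The RP tradeoff as a linear program over splines

### 2.1 The model

The state set $S$ and action sets $A_s$ are finite, and $s_1$ is the initial state. A parameter at $s$ is a vector $\xi=(r_a,p_a)_{a\in A_s}$, where $r_a\in[0,1]$ and $p_a$ is a distribution on $S$. It ranges over a compact convex set $U_s$.

The nominal rewards are $\bar r(s,a)\in[0,1]$ and the nominal transitions are $\bar p(\cdot|s,a)$. We assume that $U_s$ contains a point $\xi_s^\circ$ whose transitions are the nominal ones. This holds if the nominal parameter lies in $U_s$. It also allows performance and robustness to be measured by different rewards.

At each stage Nature selects a parameter in $U_s$, knowing the history but not the action about to be drawn. A policy may randomize and may depend on all past states and actions. Parameters that are fixed once and for all define a different problem, which we do not treat.

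Let $\gamma\in(0,1)$ and $\delta=1-\gamma$. The return is $\delta\sum_{t\ge1}\gamma^{t-1}r_t$. Let $P(\pi,s)$ be its nominal expectation from $s$, and $R(\pi,s)$ its infimum expectation over Nature's strategies. We omit $s$ when $s=s_1$. Put

$$w(s)=\sup_\pi R(\pi,s),\qquad \Phi(u)=\sup\{P(\pi):R(\pi)\ge u\}.$$

An *ε-solution* of the worst-case problem is a policy $\pi^w$ together with rational numbers $b(s)\in[0,1]$ such that

$$w(s)\le b(s)\le R(\pi^w,s)+\varepsilon\quad\text{for all }s.$$

An *η-cover* of the frontier is a list of policies $\pi_i$ with labels $P_i\le P(\pi_i)$ and $R_i\le R(\pi_i)$, such that every policy $\pi$ has an $i$ with $P(\pi)\le P_i+\eta$ and $R(\pi)\le R_i+\eta$.

A cover gives an η-optimal policy for every weighted sum $\lambda P+(1-\lambda)R$. Covers from all initial states also give an η-solution: take the policy with the largest $R_i$, and $b=\min(1,R_i+\eta)$.

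### 2.2 The program

Fix a rational $\varepsilon\in(0,1/11]$ and an ε-solution. Set

$$N=\lceil 12\cdot10^6\varepsilon^{-5}\rceil,\qquad B=\frac2{\delta\varepsilon},\qquad \tau=\frac1{N\lceil28/(\delta\varepsilon)^2\rceil},\qquad G=\tau\mathbb Z .$$

A *spline* with control points $z_0,\dots,z_{2N}$ is the function on $[0,1]$ whose value at $(i+t)/N$, for $t\in[0,1]$, is
$$(1-t)^2z_{2i}+2t(1-t)z_{2i+1}+t^2z_{2i+2}.$$

Let $\mathcal K_s=\{\beta(1,\xi):\beta\ge0,\ \xi\in U_s\}$, and write its elements as $y=(y^0,y^r,y^p)$. Let $Z$ be the set of families of splines $(F_s,Y_s)_{s\in S}$ in which $F_s$ has control points in $[0,2]$ and $Y_s$ has control points in $\mathcal K_s\cap\{y^0\le B\}$. This set is compact and convex. We think of $u$ as a promised worst-case return, of $F_s(u)$ as a bound on the nominal return, and of $Y_s(u)$ as a multiplier.

A *move* $m=(a,d)$ consists of an action and an increment $d(s')$ of the promise for each successor $s'$. A triple $(s,u,m)$ is *admissible* if $0\le u\le b(s)$ and $0\le u+d(s')\le b(s')$ for all $s'$. It is a *grid triple* if, in addition, $u$ and all $d(s')$ lie in $G$. Define

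$$\sigma(y,u,m)=\delta(y^r_a-y^0u)+\gamma\,y^p_a\cdot d,$$

$$\rho^{F,Y}(s,u,m)=F_s(u)-\delta\bar r(s,a)-\gamma\sum_{s'}\bar p(s'|s,a)F_{s'}(u+d(s'))-\sigma(Y_s(u),u,m).$$

For $y=(1,\xi)$ we have $\sigma=\delta r_a+\gamma\,p_a\cdot(u+d)-u$, the margin by which the promise is kept. For $y\in\mathcal K_s$, $\sigma$ is nonincreasing in $u$.

For $u_0\in[0,b(s_1)]$, let $V(u_0)$ be the value of the program

$$\begin{aligned}&\text{Minimize:}&&F_{s_1}(u_0)\\&\text{Subject to:}&&(F,Y)\in Z,\qquad \rho^{F,Y}(c)\ge0\ \text{ for all grid triples }c.\end{aligned}\tag{1}$$

It is feasible, with $F\equiv1$ and $Y\equiv0$. It is a linear program when the $U_s$ are polytopes, and its number of variables does not depend on $\gamma$.

**Theorem 1.** *For every $\gamma\in(0,1)$ and $u_0\in[0,b(s_1)]$,*
$$\Phi(u_0)-\varepsilon\le V(u_0)\le\Phi(u_0-2\varepsilon)+11\varepsilon .$$

### 2.3 Proof of Theorem 1

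Let $(F,Y)\in Z$, and view $\rho$ as a function of $u$ and $u'=u+d$ in the maximum norm. Each $F_s$ is $4N$-Lipschitz. The term $\sigma$ is $2B$-Lipschitz for fixed $y$, and $4NB$-Lipschitz through $Y_s(u)$. Since $14NB\tau\le\delta\varepsilon$, we get:

$$\text{rounding }u,u'\text{ down to }G\text{ preserves admissibility and changes }\rho\text{ by at most }\delta\varepsilon.\tag{2}$$

**Lemma 1.** *Let $(F,Y)\in Z$ satisfy $\rho^{F,Y}\ge-\delta\varepsilon$ on all admissible triples. Then $R(\pi)\ge u_0$ implies $P(\pi)\le F_{s_1}(u_0)+\varepsilon$.*

*Proof.* For a history $h$ ending in $s$, let $u(h)\in[0,b(s)]$ be the worst-case return of the continuation of $\pi$. At the initial history use $u_0$ instead. Nature can choose its continuation separately after each $(a,s')$, so for every $\xi\in U_s$,
$$u(h)\le\sum_a\pi(a|h)\big[\delta r_a+\gamma\,p_a\cdot u(h,a,\cdot)\big].$$
Thus the moves $m_a=(a,u(h,a,\cdot)-u(h))$ satisfy $\sum_a\pi(a|h)\sigma(y,u(h),m_a)\ge0$ for all $y\in\mathcal K_s$, including $y=Y_s(u(h))$. Averaging the hypothesis over $a$ shows that $F_s(u(h))+\delta\varepsilon$ is at least the nominal expectation of $\delta\bar r(s,a)+\gamma F_{s'}(u(h,a,s'))$. Iterate this inequality. ∎

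With (2), this proves the left inequality of the theorem. For the right one we need a smoothing kernel.

Let $k_0(x)=x^3(1-x)^3$ on $[0,1]$ and $0$ elsewhere. Let $k(x)=Kk_0(4x/\varepsilon)$, with $K$ chosen so that $\tau\sum_{v\in G}k(v)=1$. The interval $[\varepsilon/16,3\varepsilon/16]$ contains at least $\varepsilon/(16\tau)$ grid points, and $k\ge K(3/16)^3$ on it. Hence $K\le2428/\varepsilon$. Since $k_0''$ is $6$-Lipschitz, $k''$ is $\Lambda$-Lipschitz with $\Lambda=10^6\varepsilon^{-4}$.

Let $\varphi_0,\varphi_1,\varphi_2$ be the cardinal B-splines of degrees $0,1,2$. Each $\varphi_n$ is nonnegative and supported on $[0,n+1]$, its integer translates sum to one, and $\varphi_n'(x)=\varphi_{n-1}(x)-\varphi_{n-1}(x-1)$ almost everywhere. Define

$$J(u,v)=\sum_{i\in\mathbb Z}\varphi_2(Nu-i)\,k(i/N-v),\qquad \langle g\rangle_u=\tau\sum_{v\in G}J(u,v)g(v).$$

Then $J\ge0$, and $\langle1\rangle_u=1$ because $i/N\in G$. Also $J(u,v)=0$ unless $u-\varepsilon/2\le v\le u$. The next lemma says that $J$ is almost invariant under translation.

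**Lemma 2.** *For all real $u,v$, the derivative of $j(t)=J(u+t,v+t)$ is $(\varepsilon/2)$-Lipschitz, and $j'(0)^2\le\varepsilon j(0)$.*

*Proof.* The function $j$ is $C^1$ and piecewise polynomial. Away from knots, $(\partial_u+\partial_v)^2J=I_1-2I_2+I_3$, where
$$I_1=N^2\sum_i\varphi_2''k,\qquad I_2=N\sum_i\varphi_2'k',\qquad I_3=\sum_i\varphi_2k''.$$
Summation by parts writes $I_1$ as a $\varphi_0$-weighted mean of second difference quotients of $k$. It writes $I_2$ as a $\varphi_1$-weighted mean of difference quotients of $k'$. So each of the three sums is an average of $k''(x-v)$ over $x\in[u-3/N,u]$. Therefore $|j''|\le6\Lambda/N\le\varepsilon/2$.

The second claim is the classical inequality of Glaeser. We have $0\le j(t)\le j(0)+j'(0)t+\varepsilon t^2/4$ for all $t$, so the discriminant is nonpositive. ∎

The next lemma is the core of the proof. It turns arbitrary functions on the fine grid into splines, with no loss in the residual.

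**Lemma 3.** *Let $f_s:G\to[0,1]$ and $y_s:G\to\mathcal K_s$ be any functions with $y_s^0\le1/(\delta\varepsilon)$, and put $\omega_s=1-\varepsilon f_s$. There is $(F,Y)\in Z$ such that $F_s(u)\le\langle f_s\rangle_u+11\varepsilon$ on $[0,1]$ and, for every grid triple,*
$$\rho^{F,Y}(s,u,m)\ \ge\ \big\langle\omega_s(\cdot)\,\rho^{f,y}(s,\cdot,m)\big\rangle_u.\tag{3}$$

*Proof.* Put $\psi_s=f_s-\varepsilon f_s^2/2\in[0,1]$, and define

$$\ell_s(u)=\tau\sum_{v\in G}(\partial_u+\partial_v)J(u,v)\,\psi_s(v),\qquad \kappa_s(u)=\varepsilon(3+2u)-\ell_s(u),$$

$$q(u)=\varepsilon(11-3u-u^2),\qquad F_s(u)=\langle\psi_s\rangle_u+q(u),\qquad Y_s(u)=\langle\omega_sy_s\rangle_u+\kappa_s(u)(1,\xi_s^\circ).$$

All these functions are continuous, and quadratic between consecutive multiples of $1/N$. The sums over $v$ run over $W=G\cap[u-\varepsilon/2,u]$, and $\tau|W|\le\varepsilon$. Lemma 2 and the Cauchy–Schwarz inequality give $|\ell_s|\le\varepsilon$, so $\kappa_s\le6\varepsilon$.

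We check that $(F,Y)\in Z$. The control points of $u\mapsto\langle g\rangle_u$ are convex combinations of values of $g$. Those of $q$ lie in $[7\varepsilon,11\varepsilon]$. The control points of a quadratic are at most three times its maximum modulus, so those of $\kappa_s$ lie in $[0,8\varepsilon]$. This gives membership in $Z$ and the stated bound on $F_s$.

Fix a grid triple and a successor $s'$. Write $d=d(s')$, $j_v(t)=J(u+t,v+t)$, and
$$D(v)=f_{s'}(v+d)-f_s(v),\qquad \Delta(v)=\psi_{s'}(v+d)-\psi_s(v).$$
Then $\Delta=\omega_sD-\varepsilon D^2/2$ and $|\Delta|\le|D|$. Since $d\in G$, we have $\langle\psi_{s'}\rangle_{u+d}=\tau\sum_{v\in W}j_v(d)\psi_{s'}(v+d)$. Expanding $j_v$ by Lemma 2 gives

$$\langle\psi_{s'}\rangle_{u+d}-\langle\psi_s\rangle_u\le\ell_s(u)d+\tau\sum_{v\in W}\Big[j_v(0)\Delta(v)+j_v'(0)\,d\,\Delta(v)+\frac\varepsilon4d^2\Big].$$

By Lemma 2 again,
$$|j_v'(0)\,d\,\Delta|\le\sqrt{\varepsilon j_v(0)}\,|D|\,|d|\le\tfrac\varepsilon2j_v(0)D^2+\tfrac12d^2.$$
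The term in $D^2$ cancels the one in $j_v(0)\Delta$. Hence
$$\langle\psi_{s'}\rangle_{u+d}-\langle\psi_s\rangle_u\le\ell_s(u)d+\langle\omega_sD\rangle_u+\varepsilon d^2.$$
Adding $q(u+d)-q(u)=-\varepsilon(3+2u)d-\varepsilon d^2$ gives

$$F_{s'}(u+d)-F_s(u)\le\langle\omega_sD\rangle_u-\kappa_s(u)d.\tag{4}$$

Let $\mathbb E$ denote expectation over $s'\sim\bar p(\cdot|s,a)$, and write $\bar r=\bar r(s,a)$. Recall that $\sigma$ is linear in $y$ and nonincreasing in the promise, and that $v\le u$ on $W$. Since $\xi_s^\circ$ has the nominal transitions,

$$\sigma(Y_s(u),u,m)\le\big\langle\omega_s(\cdot)\,\sigma(y_s(\cdot),\cdot,m)\big\rangle_u+6\varepsilon\delta+\gamma\kappa_s(u)\,\mathbb Ed.\tag{5}$$

The two residuals can be written as
$$\rho^{F,Y}(s,u,m)=\delta(F_s(u)-\bar r)-\gamma\,\mathbb E[F_{s'}(u+d)-F_s(u)]-\sigma(Y_s(u),u,m),$$
$$\rho^{f,y}(s,v,m)=\delta(f_s(v)-\bar r)-\gamma\,\mathbb ED(v)-\sigma(y_s(v),v,m).$$
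Insert (4) and (5). The terms in $\mathbb Ed$ cancel, and the left side of (3) exceeds the right side by at least
$$\delta\big[q(u)-6\varepsilon+\langle\psi_s-\bar r-\omega_s(f_s-\bar r)\rangle_u\big].$$
The averaged quantity equals $\varepsilon(f_s^2/2-f_s\bar r)\ge-\varepsilon/2$, and $q\ge7\varepsilon$. This proves (3). ∎

We now turn dual solutions into policies. Let $\mu_c\ge0$ be weights on grid triples $c=(s_c,u_c,m_c)$. The policy $\pi^\mu$ keeps a register $v\in G$, drawn initially with probabilities $\tau J(u_0,v)$. At state $s$, it forms the distribution
$$x(c)\propto\mu_cJ(u_c,v)\quad\text{on }\{c:s_c=s\}.$$
Call $(s,v)$ *good* if these weights are not all zero and
$$\min_{\xi\in U_s}\sum_cx(c)\,\sigma((1,\xi),v,m_c)\ge-\delta\varepsilon.\tag{6}$$
At a good pair, the policy draws $c\sim x$, plays its action, observes $s'$ and adds $d_c(s')$ to $v$. At any other pair it switches permanently to $\pi^w$.

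**Lemma 4.** *Suppose that*
$$F_{s_1}(u_0)-\sum_c\mu_c\,\rho^{F,Y}(c)>\theta\quad\text{for all }(F,Y)\in Z.\tag{7}$$
*Then $R(\pi^\mu)\ge u_0-2\varepsilon$ and $P(\pi^\mu)\ge\theta-11\varepsilon$.*

*Proof.* A triple $c$ is drawn only when $u_c-\varepsilon/2\le v\le u_c$. So at state $s$ the register always lies in $[-\varepsilon/2,b(s)]$, and a switch guarantees $b(s)-\varepsilon\ge v-\varepsilon$. At a good pair, (6) says that $\delta r+\gamma(v_{\rm next}-\varepsilon)$ has expectation at least $v-\varepsilon$ for every parameter. By iteration, $\pi^\mu$ guarantees $v-\varepsilon$. The initial register is at least $u_0-\varepsilon/2$, which proves the first claim.

Let $f_s(v)$ be the nominal return of $\pi^\mu$ started from $(s,v)$, for any $v\in G$. If (6) fails at some $\xi$, put $y_s(v)=(1,\xi)/(\delta\varepsilon)$. Otherwise, or if all weights vanish, put $y_s(v)=0$. Then for all $s$ and $v$,
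$$\sum_{c:s_c=s}\mu_cJ(u_c,v)\,\rho^{f,y}(s,v,m_c)\ge0.\tag{8}$$
Indeed, at a good pair the sum is zero, by the evaluation equation for $f$. If (6) fails, the $x$-average of $-\sigma$ exceeds $1$, while the remaining terms of $\rho$ sum to at least $-1$.

Take $(F,Y)$ from Lemma 3. Multiply (8) by $\tau\omega_s(v)$ and sum over $s$ and $v$. By (3), $\sum_c\mu_c\rho^{F,Y}(c)\ge0$. Now (7) gives
$$\theta<F_{s_1}(u_0)\le\langle f_{s_1}\rangle_{u_0}+11\varepsilon=P(\pi^\mu)+11\varepsilon.\qquad∎$$

For each $\theta<V(u_0)$, the minimax theorem on the compact convex set $Z$ provides weights satisfying (7). Lemma 4 therefore completes the proof of Theorem 1.

## 3 The RP tradeoff for discounted and finite horizon MDPs

From now on all data are rational and written in binary. Each $U_s$ is a polytope given by linear inequalities, possibly with auxiliary variables. This includes intervals, $\ell_1$ balls and convex hulls of listed parameters.

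### 3.1 Discounted reward case

Program (1) has few variables but may have exponentially many constraints. We first show how to search through them.

**Lemma 5.** *Given a rational $(F,Y)\in Z$, one can in polynomial time either find a grid triple with $\rho^{F,Y}<0$, or certify that $\rho^{F,Y}\ge-\delta\varepsilon$ on all admissible triples.*

*Proof.* Fix $s$ and $a$. For given $u$, minimizing $\rho$ means maximizing, separately for each $s'$,
$$\bar p(s'|s,a)F_{s'}(u')+Y_s(u)^p_a(s')\,u'\quad\text{over }u'\in[0,b(s')].$$
A maximizer is a knot, the endpoint $b(s')$, or the stationary point of a strictly concave piece. This gives $O(N)$ candidates. Between knots, each candidate is a polynomial of degree at most two in $u$, and its value has degree at most four.

Cut $[0,b(s)]$ at the knots, at the points where a candidate leaves its piece, and at the points where two distinct candidate polynomials for the same $s'$ have equal value. There are polynomially many cuts. Between cuts, the minimum of $\rho$ over the increments is one polynomial in $u$ of degree at most four.

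Root isolation now finds an exact minimizer over all admissible triples. Its coordinates are algebraic numbers of bounded degree. Round it down as in (2). Either the resulting grid triple has negative residual, or the minimum is at least $-\delta\varepsilon$. ∎

We use the ellipsoid method in the following form ([17, Chapter 6]). Given a bound on the encoding length of the inequalities defining a polyhedron, and a separation oracle, it finds a point of the polyhedron or shows that it is empty. Its time is polynomial in the dimension and that bound.

**Algorithm 1.** For each multiple $u_0$ of $\varepsilon$ in $[0,b(s_1)]$:

1. For each $\theta\in\{-\varepsilon,0,\varepsilon,\dots,\varepsilon\lceil1/\varepsilon\rceil\}$, run the ellipsoid method on the constraints of (1) together with $F_{s_1}(u_0)\le\theta$. Check this last constraint and membership in $Z$ directly, and then apply Lemma 5. If the lemma certifies, stop the run and call $\theta$ *certified*.
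2. Take the largest uncertified $\theta$. Solve (1) restricted to the triples generated in its run, and let $\mu$ be the optimal dual weights.
3. Output $\pi^\mu$ with the labels $(\theta-11\varepsilon,\ u_0-2\varepsilon)$.

**Theorem 2.** *For a discounted MDP with polytopic sets $U_s$ and a given ε-solution, where $\varepsilon\le1/11$, Algorithm 1 computes a $13\varepsilon$-cover in time polynomial in the input length and $1/\varepsilon$. Until it switches to $\pi^w$, each output policy keeps $O(\log(1/(\delta\varepsilon)))$ bits of memory.*

*Proof.* The dimension and the encoding length of each constraint are polynomial, so every run takes polynomial time.

A run that is never stopped is also a valid run for the polyhedron defined by $Z$, the bound $\theta$ and the generated triples. It shows that this polyhedron is empty. So the restricted program in Step 2 has value above $\theta$, and its dual weights satisfy (7). Lemma 4 shows that the labels are correct.

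The value $-\varepsilon$ is never certified, because $F\ge0$. The largest value is always certified, because $F\equiv1$, $Y\equiv0$ is feasible. So Step 2 is well defined and $\theta+\varepsilon$ is certified.

Given $\pi$, take $u_0=\varepsilon\lfloor R(\pi)/\varepsilon\rfloor$. Lemma 1 gives $P(\pi)\le\theta+2\varepsilon$. Hence $\pi$ exceeds the labels for this $u_0$ by at most $13\varepsilon$ and $3\varepsilon$. Finally, the register lies in $G\cap[-\varepsilon/2,1]$, which gives the memory bound. ∎

Call the uncertainty *(s,a)-rectangular* if each $U_s$ is a product of sets $U_{s,a}$. In this case we get a consequence that needs no worst-case solver.

**Corollary 1.** *Consider discounted MDPs with (s,a)-rectangular polytopic uncertainty, a target $(p,u)$, and $1/\eta$ in unary. Distinguishing "some policy has $P\ge p$ and $R\ge u$" from "no policy has $P\ge p-\eta$ and $R\ge u-\eta$" is a promise problem in NP ∩ coNP.*

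*Proof.* The vector $w$ is the unique solution of $w(s)=\max_a\min_{(r,p')\in U_{s,a}}(\delta r+\gamma\,p'\cdot w)$, and a greedy policy attains it ([1, 2]). It solves a linear system formed from one vertex per state, so it has polynomial length. Guess $w$ and verify the equation by linear programming. Then compute an η-cover, and answer yes if some pair of labels dominates $(p-\eta,u-\eta)$. ∎

### 3.2 Finite horizon case

For horizon $T$ the return is $T^{-1}\sum_{t\le T}r_t$. Solutions and covers are defined as before. Let $n=\min(T,\lceil\varepsilon^{-2}\rceil)$ and $T_i=\lceil iT/n\rceil$.

**Theorem 3.** *For polytopic sets $U_s$, given ε-solutions for the horizons $T_1,\dots,T_n$, an $O(\varepsilon)$-cover for horizon $T$ can be computed in time polynomial in the input length, $\log T$ and $1/\varepsilon$.*

*Proof.* Assume $\varepsilon\le1/11$. Add to the state a clock that starts at $n$. At each stage it decreases by one with probability $n/T$, independently of everything else, until it reaches zero. Rewards are zero from then on. Use the discounted return with $\delta=\varepsilon/T$.

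From clock value $i$, the number $\Theta$ of rewarded stages has mean $iT/n$ and standard deviation at most $\varepsilon T$. Also $|T_i-iT/n|\le\varepsilon T$. On every path,
$$\Big|\frac1\varepsilon\,\delta\sum_{t\le\Theta}\gamma^{t-1}r_t-\frac1T\sum_{t\le T_i}r_t\Big|\le\frac{|\Theta-T_i|}T+\varepsilon,$$
and the right side has expectation at most $3\varepsilon$.

A policy for the new MDP can be used in the original one by simulating the clock. A policy for the original MDP can be used in the new one by ignoring the clock, which then only gives Nature a source of randomization. So policies transfer in both directions, losing at most $3\varepsilon$ in each rescaled coordinate.

Let $b_i$ be the given bound for horizon $T_i$, with $b_0=0$. The numbers $\varepsilon[(T_i/T)b_i(s)+3\varepsilon]$ and the given policies form a $7\varepsilon^2$-solution of the new MDP. Apply Theorem 2, rescale, and transfer the cover back. ∎

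## 4 The RP tradeoff for limiting average reward (multichain)

In this section the rewards $r(s,a)$ are known. The transitions range independently over polytopes $U_{s,a}$ that contain $\bar p(\cdot|s,a)$. Let $P_T$ and $R_T$ be the nominal and worst-case returns for horizon $T$, and put
$$P=\liminf_TP_T,\qquad R=\liminf_TR_T.$$
We also use the more generous versions $P^+=\limsup_TP_T$ and $R^+$, the infimum over Nature's strategies of the limit superior of the expected average reward.

When Nature chooses among vertices, the worst-case problem is a finite stochastic game of perfect information. Both sides of such a game have stationary strategies that guarantee, up to $o(1)$ as $T\to\infty$, the limit of the discounted values ([18]). Hence $w=\sup_\pi R$ satisfies
$$R^+(\pi,s)\le w(s)=\max_a\min_{p\in U_{s,a}}p\cdot w.\tag{9}$$

**Theorem 4.** *For average reward with known rewards and (s,a)-rectangular polytopic transition uncertainty, given an ε-solution, an $O(\varepsilon)$-cover can be computed in time polynomial in the input length and $1/\varepsilon$. Its labels also cover the pairs $(P^+(\pi),R^+(\pi))$ of all policies.*

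One cannot simply take $\gamma$ close to one, as Section 5 shows. We reduce to a different discounted MDP, in which rewards are paid only on termination. Assume $\varepsilon\le1/22$.

### 4.1 An MDP with terminal actions

Call $s'$ an *exit* of $(s,a)$ if $\bar p(s'|s,a)=0$. Call $(s,a)$ *$v$-safe* if $b\ge v$ at $s$ and at all its nominal successors, and
$$\sum_{s'\text{ exit}}p(s')\,(b(s')-v)\ge0\quad\text{for all }p\in U_{s,a}.$$
Every pair is $0$-safe, and safety is preserved when $v$ decreases.

An end component is a set of state-action pairs that is closed and strongly connected under $\bar p$. A *$v$-component* is a maximal end component of $v$-safe pairs. We use some standard facts ([19, 20]). For each $v$, the $v$-components have disjoint state sets and are computable in polynomial time. Each component $C$ has a single optimal nominal gain $g(C)$, which a stationary policy attains and linear programming computes. Almost every nominal path that eventually stays in $C$ has limit superior average reward at most $g(C)$.

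Let $p_0=2^{-\mathrm{poly}}$ be a lower bound on the positive entries of $\bar p$ and of the vertices of all $U_{s,a}$. Put $L=|S|p_0^{-|S|}$. Under the nominal model:

(a) Within a component, any of its states can be reached in expected time at most $L$.

(b) While only $v$-safe pairs are used, the expected number of stages that use a pair outside the $v$-components is at most $L$.

For (a), follow shortest paths. For (b), collapse each component to a point and delete its pairs. Give rank $0$ to points with no pairs left. Give rank $j+1$ to unranked points all of whose pairs can lead to rank at most $j$. Every point receives a rank, since otherwise the unranked points would carry a further end component. So rank $0$ is reached within any $|S|$ counted stages with probability at least $p_0^{|S|}$.

Define an MDP $M'$ as follows. Keep the original states, actions and transitions, with reward zero. Add two absorbing states with rewards $1$ and $0$. A terminal action *pays $x$* if it enters the first of them with probability $x$ and the second otherwise. Add these terminal actions at $s$:

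- *quit*, which pays $b(s)$;
- *settle$(C,v)$*, for each multiple $v\in[0,1]$ of $\varepsilon$ and each $v$-component $C$ through $s$ with $g(C)\ge v$. Nominally it pays $g(C)$, and Nature may choose any payment in $[v,g(C)]$.

Set
$$T_0=\big\lceil\varepsilon^{-1}(1+\varepsilon^{-2}+p_0^{-3}\varepsilon^{-2})(2L+3)(|S|L+2)\big\rceil,\qquad\delta=\varepsilon/(T_0+1).$$
Then $M'$ has polynomial size. Let $P'$ and $R'$ be its discounted returns.

In $M'$, Nature can make $w(s_t)$ a supermartingale by (9), and can hold every payment at $s$ to at most $b(s)\le w(s)+\varepsilon$. Quitting at once guarantees $b(s)-\varepsilon$. So $\min(1,b+\varepsilon)$, with the exact values at the two new states, is a $2\varepsilon$-solution of $M'$. Theorem 4 now follows from Theorem 2 and the next two lemmas.

### 4.2 Transferring policies

**Lemma 6.** *From a policy $\pi'$ of $M'$ one can construct in polynomial time a policy $\pi$ with $P(\pi)\ge P'(\pi')-3\varepsilon$ and $R(\pi)\ge R'(\pi')-2\varepsilon$.*

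*Proof.* Follow $\pi'$, but quit after $\lceil1/(\delta\varepsilon)\rceil$ stages. Against any strategy of Nature, the expected payment is at least the discounted return of $\pi'$ minus $\varepsilon$. It remains to implement the terminal actions. We implement *quit* by $\pi^w$, which loses at most $\varepsilon$ in each coordinate.

For *settle$(C,v)$*, follow the optimal stationary policy of $C$. Switch to $\pi^w$ after an exit, or as soon as the reward of the first $t$ stages falls below $t(g(C)-\varepsilon)-K_0$.

Under the nominal model, this reward differs from $tg(C)$ by a martingale and a bounded term. That term and the martingale increments are bounded by the span of the bias vector. By Azuma's inequality, some $K_0$ of polynomial length makes the probability of ever switching at most $\varepsilon$. The nominal average reward is then at least $g(C)-2\varepsilon$.

Now let Nature be arbitrary, and let the switch occur after $\zeta\le\infty$ stages, in state $s^*$. The first $\min(\zeta,T)$ stages earn at least $\min(\zeta,T)(v-\varepsilon)-K_0-1$. The remaining stages earn at least $(T-\zeta)^+(b(s^*)-\varepsilon)-o(T)$ in expectation, uniformly in Nature's strategy. Safety, together with $b\ge v$ on $C$, gives $\mathbb E[\mathbf 1_{\zeta=t}(b(s^*)-v)]\ge0$ for every $t$. So the expected total is at least $T(v-\varepsilon)-o(T)$. ∎

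**Lemma 7.** *For every policy $\pi$ there is a policy $\pi'$ of $M'$ with $P'(\pi')\ge P^+(\pi)-2\varepsilon$ and $R'(\pi')\ge R^+(\pi)-5\varepsilon$.*

*Proof.* We cut a nominal run of $\pi$ into few blocks, and then simulate each block quickly.

*Promises.* For a history $h$ ending with the pair $(s,a)$, let $\pi_h$ be the continuation of $\pi$, and put
$$u(h)=\min_{p\in U_{s,a}}\sum_{s'}p(s')R^+(\pi_h,s'),\qquad z(h,s')=\sum_{a'}\pi(a'|h,s')\,u(h,s',a').$$
The limit superior is subadditive, so $R^+(\pi_h,s')\le z(h,s')$. Together with (9), this gives
$$u(h)\le b(s),\qquad z(h,s')\le b(s'),\qquad u(h)\le p\cdot z(h,\cdot)\ \text{ for all }p\in U_{s,a}.\tag{10}$$
Along a nominal run, the promises $u_t$ thus form a submartingale in $[0,1]$, with $\mathbb Eu_1\ge R^+(\pi)$. The expected squared increments of such a process sum to at most one. The same holds when it is sampled at stopping times.

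*Risky stages.* Call stage $t$ *risky* if its pair is not $(u_t-\varepsilon)$-safe. Suppose that $|z(h,s')-u_t|\le\varepsilon p_0$ at all nominal successors. Then $b\ge u_t-\varepsilon$ at those successors, and (10) gives
$$\sum_{s'\text{ exit}}p(s')(b(s')-u_t)\ge-\varepsilon p_0.$$
A vertex $p$ gives the exits either mass zero or mass at least $p_0$, so the stage is not risky. Hence at a risky stage the conditional expectation of $(u_{t+1}-u_t)^2$ is at least $p_0^3\varepsilon^2$. The expected number of risky stages is therefore at most $p_0^{-3}\varepsilon^{-2}$.

*Blocks.* Start a new *phase* at stage one, after each risky stage, and whenever $u_t$ differs by more than $\varepsilon$ from its value $u$ at the start of the current phase. The expected number of phases is at most $1+\varepsilon^{-2}+p_0^{-3}\varepsilon^{-2}$.

Give a phase the level $v=\max(0,\varepsilon\lfloor u/\varepsilon\rfloor-2\varepsilon)$. Throughout the phase $v\ge u_t-4\varepsilon$, and every pair except possibly the last is $v$-safe.

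A *stay* is a maximal run of stages in one phase whose pairs lie in one $v$-component. The *blocks* are the stays and the remaining single stages. By (b), a phase has at most $2L+3$ blocks in expectation. So almost surely the last block is an infinite stay in some component $C_\infty$. Fatou's lemma gives $P^+(\pi)\le\mathbb E\,g(C_\infty)$.

*Simulation.* The policy $\pi'$ keeps a virtual history $h$ of $\pi$, which ends with the first pair of a block and whose last state is the real state. It quits after any exit. It also quits once the number of real stages plus the number of blocks reaches $T_0$.

If the block is a single stage, $\pi'$ plays its action. It extends $h$ by the observed successor and by an action drawn from $\pi$.

Suppose the block is a stay in $C$ at level $v$. Its *outcome* is the state of $C$ at which the next block starts, or $\infty$ if the stay never ends. Under the nominal law given $h$, each outcome $o$ of positive probability has a conditional mean $z_o$ of the promise at the start of the next block. For $o=\infty$ use the limit of the promise. List the outcomes in decreasing order of $z_o$, and treat them in turn:

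1. Travel to $o$ inside $C$, as in (a). No travel is needed for $\infty$.
2. Accept $o$ with its probability conditional on the earlier outcomes not occurring.
3. On accepting a state, draw the next virtual history from its conditional law. On accepting $\infty$, play *settle$(C,v)$*, or quit if $g(C)<v$.

Under the nominal model, the virtual history has the law given by $\pi$. The expected number of stages plus blocks is at most $\varepsilon T_0$, so the forced quit has probability at most $\varepsilon$. The expected payment is thus at least $P^+(\pi)-\varepsilon$.

*Worst case.* We claim that from the start of a block, the expected payment is at least $u(h)-4\varepsilon$ against every strategy of Nature. We use backward induction on the count of stages plus blocks. For a forced quit or a single stage, the claim follows from (10).

Consider a stay. Accepting $o$ guarantees $z_o-4\varepsilon$. For a state this is the induction hypothesis, and for $\infty$ it holds because $v\ge z_\infty-4\varepsilon$. Travel preserves any guarantee $x\le v$, because the pairs of $C$ are $x$-safe and a forced quit in $C$ pays at least $v$.

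Let $Q_j$ be the conditional mean of $z_o-4\varepsilon$ over the outcomes from the $j$th onward. We show, going backward through the list, that $\pi'$ guarantees $\min(v,Q_j)$ from position $j$. This is clear at the last position. If $Q_{j+1}<v$, the guarantee on arrival at position $j$ is $Q_j$. If $Q_{j+1}\ge v$, the ordering shows that accepting the $j$th outcome also guarantees $v$. In both cases travel preserves $\min(v,Q_j)$.

Optional stopping gives $Q_1\ge u(h)-4\varepsilon$, and also $v\ge u(h)-4\varepsilon$. This proves the claim.

Finally, $\pi'$ terminates within $T_0+1$ stages, so discounting costs at most $\varepsilon$ in each coordinate. ∎

## 5 An example

A machine earns $4/5$ per stage while it runs. If it is left running, it nominally continues, but Nature may send it to an absorbing state with reward $1/2$. If it is upgraded, it nominally enters an absorbing state with reward $1$, but Nature may send it to one with reward $0$.

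Let $\Theta$ be the stage of the upgrade under the nominal model, and let $X=\mathbb E\gamma^\Theta$. For discounted reward, $P=4/5+X/5$. If Nature attacks only the upgrade, the return is $\frac45(1-X)$. Hence $P\le1-R/4$. A deterministic $\Theta$ guarantees $\min(\frac12,\frac45(1-X))$, and no policy guarantees more than $1/2+\delta$. As $\gamma\to1$, the frontier therefore tends to the segment $P=1-R/4$ with $0\le R\le1/2$.

For average reward, let $x=\Pr(\Theta<\infty)$, so that $P=4/5+x/5$. Nature can attack every upgrade, and attack the running machine once nearly all the probability of upgrading has been spent. Hence $R\le(1-x)/2$. Upgrading at the first stage with probability $x$, and otherwise never, attains this bound. The frontier is $P=1-2R/5$.

At robustness $1/2$, the discounted performance tends to $7/8$, while the average performance is $4/5$. So the two criteria differ even in the limit, and the separate reduction of Section 4 is needed. Sorin [21] found a gap of this kind in stochastic games with incomplete information.

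## 6 Concluding remarks

With polytopic, state-wise independent uncertainty and a Nature that chooses at every visit, the history dependence found in [4] adds only polynomial work to the approximation of the discounted worst-case problem. This holds for every discount factor, and similar reductions hold for finite horizons and, under the assumptions of Section 4, for average reward. Any faster worst-case algorithm therefore carries over to the whole tradeoff curve.

These are complexity results, and the constants and the exponent in $N$ are too large for direct use. We have not treated exact optimization. For average reward, we also leave open uncertain rewards and sets that couple the actions of a state.
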